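# Validating a Pseudo-Likelihood with One Random Prior: Completeness and Stability of the Monahan–Boos Check in Dominated Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-likelihood is often validated by drawing a parameter from a prior, drawing data from the model, and checking that the posterior quantile of the parameter is uniform. Under a given prior, miscalibrated posteriors can pass this check. We show that such priors are exceptional. Fix a dominated model, a pseudo-likelihood, and one continuously distributed coordinate of the parameter. Then perturb the prior by a sufficiently rich random function, which may be arbitrarily small. Almost surely, the quantile of that one coordinate is exactly uniform if and only if the pseudo-likelihood is the true likelihood of a statistic. No finite set of credible levels suffices, even if all priors are used. We also bound miscalibration in terms of the worst coverage error $\varepsilon$ over priors. For a fixed number $k\ge3$ of parameter values, the sharp order is $1/\log(1/\varepsilon)$. On general parameter spaces there is a bound of order $\{\log(1/\varepsilon)\}^{-1/5}$, whose constant depends only on a chi-square measure of information. Without a restriction on information, no uniform bound tending to zero exists.

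**Keywords:** Auto-calibration; empirical likelihood; Hellinger transform; posterior coverage; simulation-based calibration.

## 1 Introduction

Pseudo-likelihoods allow Bayesian inference about a parameter without a full probability model. Examples include empirical likelihood (EL) (Lazar, 2003), exponentially tilted empirical likelihood (ETEL) (Schennach, 2005), and the regularized version (RETEL) of Kim, MacEachern and Peruggia (2023). Bayes' theorem does not justify the resulting posteriors, so their validity must be examined in another way.

The usual tool is due to Monahan and Boos (1992). One draws $\theta$ from a prior, draws data from a test model, and records the posterior probability $H$ that lies to the left of $\theta$. For a true likelihood, $H$ is uniform. Lazar (2003), Cheng and Zhao (2019), and Kim et al. (2023) use this check, and the same statistic underlies simulation-based calibration (Cook et al., 2006; Talts et al., 2018). Monahan and Boos suggested that a likelihood whose posterior sets have correct coverage under every prior must be the density of a statistic, which need not be sufficient. In practice, however, only one or two priors are tried, and only the quantiles of single coordinates are recorded.

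It is known that such a check can be passed for the wrong reason, because errors on different datasets can cancel (Modrák et al., 2023). In the language of forecasting, uniformity of $H$ is weaker than auto-calibration (Tsyplakov, 2011). The two notions agree for two outcomes (Gneiting and Ranjan, 2013, Theorem 2.11), but differ for three (Gneiting and Resin, 2023).

Several stronger checks have been proposed. Prangle et al. (2014) restrict the simulation to subsets of the sample space, and Cockayne et al. (2022) examine all functions of the parameter. Lemos et al. (2023) and Yao and Domke (2023) use data-dependent reference points and classifiers. Closest to our question, Modrák et al. (2023) show that posteriors given a statistic pass the usual check. They also show that an oracle test quantity, built from the true posterior, detects every error. These results do not determine what the original check, with one fixed coordinate, can certify. Neither do the asymptotic coverage expansions available for EL (Mukerjee, 2008).

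In this paper, we answer that question for dominated models and a continuously distributed test coordinate. We assume no smoothness, and the pseudo-likelihood may vanish, as it does under the convex hull constraint. Our contributions are the following.

(i) One coordinate and one randomly perturbed prior are enough. If the pseudo-likelihood is fixed first, exact uniformity of $H$ almost surely characterizes the likelihoods of statistics, whatever the dimension of the parameter.

(ii) If all priors are used, a set of credible levels gives the same characterization exactly when it is infinite. On $k\ge3$ parameter values, the number of levels needed is $k-1$.

(iii) Approximate coverage under all priors implies approximate calibration when the information in the pseudo-posterior is bounded. The rate is at best logarithmic, and the information bound cannot be dropped. This connects the two diagnostics of Kim et al. (2023), posterior coverage and expected information.

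Section 2 introduces the notation. Section 3 treats exact coverage, and Section 4 treats approximate coverage. Section 5 gives applications to RETEL and to hierarchical models, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 Preliminaries

Let $\Theta$ be a standard Borel space and let $\Pi$ be a probability measure on $\Theta$, called the reference prior. The data $X$ have law $P_\theta$ and marginal law $M=\int P_\theta\,\Pi(d\theta)$. A pseudo-likelihood is a jointly measurable function $L(\theta,x)$ with values in $[0,\infty)$. We fix a measurable function $f:\Theta\to\mathbb R$, such as the first coordinate of $\theta$.

**Condition 1.** The laws $P_\theta$ have jointly measurable densities with respect to a $\sigma$-finite measure, and $0<\int L(\theta,x)\,\Pi(d\theta)<\infty$ for $M$-almost every $x$.

**Condition 2.** Under $\Pi$, the variable $f(\theta)$ has a continuous distribution.

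Write
$$
\ell(\theta,x)=\frac{L(\theta,x)}{\int L(t,x)\,\Pi(dt)},\qquad Q(dt)=\ell(t,X)\,\Pi(dt),\qquad Qg=\int g\,dQ .
$$
Thus $Q$ is the pseudo-posterior. Let $\mathcal W$ be the set of measurable functions on $\Theta$ that are bounded away from $0$ and $\infty$. Each $w\in\mathcal W$ gives a prior $\Pi_w\propto w\Pi$ and a pseudo-posterior $Q_w\propto wQ$. By "all priors" we mean this family. We write $\mathrm{pr}_w$ and $E_w$ when $\theta\sim\Pi_w$ and $X\sim P_\theta$, and omit the subscript when $w=1$. The Monahan–Boos statistic and its coverage errors are
$$
H_w=Q_w\{t:f(t)\le f(\theta)\},\qquad
\varepsilon(\alpha)=\sup_{w\in\mathcal W}|\mathrm{pr}_w(H_w\le\alpha)-\alpha|,\qquad
\varepsilon=\sup_{0<\alpha<1}\varepsilon(\alpha).
$$

We call $L$ *proper* if it is the likelihood of a statistic. This means that some statistic $T$ has jointly measurable densities $h(\theta,\cdot)$ under $P_\theta$, for $\Pi$-almost every $\theta$, and that $L(\theta,x)=c(x)h(\theta,T(x))$ almost everywhere under $\Pi\otimes M$. We measure miscalibration by
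$$
\delta=\sup_{b,g,\psi}\big|E[\{b(\theta)-Qb\}\,\psi(Qg)]\big|,
$$
where $b,g:\Theta\to[-1,1]$ are measurable and $\psi:[-1,1]\to[-1,1]$ is $1$-Lipschitz. This is a version of the projected smooth calibration error of Gopalan et al. (2024). Taking $b=g=1_A$, it compares the reported probability of $A$ with the frequency of $A$ among datasets that give a similar report.

**Proposition 1.** *Under Condition 1, the following are equivalent:*

(a) *$L$ is proper;*

(b) *the conditional law of $\theta$ given $Q$ is $Q$;*

(c) *$\delta=0$;*

(d) *$E[\{b(\theta)-Qb\}(Qg)^m]=0$ for all bounded measurable $b,g$ and all integers $m\ge0$.*

Property (b) is auto-calibration. The proposition is elementary and is included for completeness.

We also use *$k$-point problems*, where $k\ge2$. Here $\Theta=\{1,\dots,k\}$, $\Pi$ is uniform, and $L$ is a nonzero random vector in $[0,\infty)^k$ with law $P_i$ and expectation $E_i$ in state $i$. For $v\in[0,\infty)^k$, let
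$$
|v|=\sum_jv_j,\qquad A_i(v)=\sum_{j\le i}v_j,\qquad B_i(v)=\sum_{j>i}v_j .
$$
Let $v=w\circ L$ be the coordinatewise product, and let $U$ be an independent uniform variable. We break ties by setting
$$
H_w=\{A_{\theta-1}(v)+Uv_\theta\}/|v|.
$$
The problem is *positive* if $P_i(L_i>0)=1$ for every $i$.

Every $k$-point problem embeds in any space satisfying Condition 2. Divide $\Theta$ into $k$ consecutive ranges of $f$ with equal prior mass, and hold $P_\theta$ and $L$ constant in $\theta$ on each range. This preserves $\varepsilon(\alpha)$ and $\delta$.

## 3 Validation with One Random Prior

We perturb the reference prior after the model and the pseudo-likelihood have been fixed.

**Condition 3.** The random weight is $W=\exp(\sum_{j\ge1}\zeta_je_j)$. The $\zeta_j$ are independent and have Lebesgue densities, the functions $e_j$ are bounded and measurable, and $\sum_j|\zeta_j|\,\|e_j\|_\infty<\infty$ almost surely. Every bounded measurable function is the $\Pi$-almost everywhere limit of a uniformly bounded sequence in the span of the $e_j$.

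On $\mathbb R^p$, any sequence of functions whose span is uniformly dense in $C_0(\mathbb R^p)$ will do. The $\zeta_j$ may be uniform on very short intervals, so $W$ can be uniformly as close to $1$ as desired.

**Theorem 1.** *Under Conditions 1–3, the following are equivalent.*

(i) *$L$ is proper.*

(ii) *For every $w\in\mathcal W$, $H_w$ is uniform under $\mathrm{pr}_w$.*

(iii) *$\varepsilon(\alpha)=0$ for infinitely many $\alpha\in(0,1)$.*

(iv) *With positive probability over $W$, $H_W$ is uniform under $\mathrm{pr}_W$.*

Thus an improper pseudo-likelihood fails the check for almost every realization of $W$. A Kolmogorov–Smirnov test run under that single prior rejects with probability tending to one as the number of replicates grows. This holds even if the defect concerns coordinates other than $f$, or only the dependence between coordinates.

The step from all priors to one random prior uses analyticity, an idea from consistent specification testing (Bierens, 1990; Stinchcombe and White, 1998). The main difficulty is to recover the full conditional law of $\theta$ from one ordering of $\Theta$. We do this through an identity for $k$-point problems.

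Let $\mathcal S=\{s\in\mathbb C^k:\sum_js_j=1,\ \operatorname{Re}s_j>0\}$, and write $S_i=s_1+\dots+s_i$ and $L^s=\prod_jL_j^{s_j}$. If $F$ is homogeneous of degree one and $|F(w)|$ is at most a constant times $\min_jw_j$, its Mellin transform is
$$
\mathcal MF(s)=\int_{\mathbb R^{k-1}}F(e^y)e^{-s\cdot y}\,dy_1\cdots dy_{k-1}\qquad(y_k=0,\ s\in\mathcal S).
$$
Let $\Delta=\prod_{j=1}^k(1-T_j)$, where $T_j$ halves the $j$th argument of a function. Define
$$
D_\alpha(w)=|w|\{\mathrm{pr}_w(H_w\le\alpha)-\alpha\},\qquad h_i(s)=E_i(L^s/L_i).
$$

**Proposition 2.** *Consider a positive $k$-point problem with $K=\max_{i,j}E_i(L_j/L_i)<\infty$. For $s\in\mathcal S$ and $0<\alpha<1$,*
$$
\mathcal M(\Delta D_\alpha)(s)=c(s)\sum_{i=1}^{k-1}(1-\alpha)^{S_i}\alpha^{1-S_i}\sin(\pi S_i)\{h_i(s)-h_{i+1}(s)\},\tag{1}
$$
*where $c(s)=\pi^{-1}\prod_{j=1}^k\Gamma(-s_j)(1-2^{-s_j})\ne0$.*

For a true likelihood, every $h_i$ equals the Hellinger transform of the experiment (Le Cam, 1986). Identity (1) shows that each credible level gives one linear equation in the $k-1$ differences $h_i-h_{i+1}$. This count is exact.

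**Theorem 2.**

(i) *In a $k$-point problem with $k\ge3$, if $\varepsilon(\alpha)=0$ at $k-1$ distinct levels, then $L$ is proper.*

(ii) *Let $\varphi_1,\dots,\varphi_m$ be functions of bounded variation on $[0,1]$, where $m\ge1$. There is an improper $(m+2)$-point problem in which $E_w\varphi_a(H_w)=\int_0^1\varphi_a$ for every $a$ and every prior.*

Indicators in part (ii) show that $k-2$ levels never suffice. Bernstein polynomials show that the rank of $f(\theta)$ among a fixed number of independent posterior draws can be uniform under all priors while $L$ is improper.

## 4 Approximate Coverage and Expected Information

A simulation can establish only approximate uniformity. To say what that implies, let $\theta'$ be a draw from $Q$ and define
$$
I_1=E\{\log^+\ell(\theta,X)+\log^+\ell(\theta',X)\},\qquad
I_2=E\{\ell(\theta,X)+\ell(\theta',X)\}.
$$
The expected Kullback–Leibler information studied by Kim et al. (2023) is $E\log\ell(\theta',X)$. It differs from the second term of $I_1$ by at most $1/e$. The first term is its counterpart at the true parameter, and the two terms agree when $L$ is proper. The quantity $I_2$ is the chi-square analogue.

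**Theorem 3.** *Let $0<\varepsilon<1$ and $\Lambda=\log(1/\varepsilon)$. There is an absolute constant $C$ such that the following hold.*

(i) *In every $k$-point problem, $\delta\le Ck^2(\log k)/\Lambda$.*

(ii) *Under Conditions 1 and 2,*
$$
\delta\le C\min\left\{\frac{I_2^{1/2}}{\Lambda^{1/5}},\ \frac{1+I_1}{\log(2+\Lambda)}\right\}.
$$

The dimension, the sample size, and the model enter part (ii) only through $\varepsilon$ and the information. The next result shows that both a logarithmic rate and an information restriction are unavoidable.

**Theorem 4.**

(i) *For all integers $k\ge3$ and $N\ge2$, there is a $k$-point problem with*
$$
\frac34\le\ell\le\frac54,\qquad\varepsilon\le2^{-N},\qquad\delta\ge\frac1{20k^2N}.
$$

(ii) *Let $\Pi$ be uniform on $[0,1]^2$ and let $f(\theta)=\theta_1$. For every $\eta\in(0,1/2)$, there are a model with a finite sample space and a pseudo-likelihood such that $\varepsilon\le\eta$ and $Q\{\theta_2>1/2\}\ge1-\eta$ for all data. In particular, $\delta\ge1/2-\eta$.*

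For fixed $k\ge3$, the largest miscalibration compatible with coverage error at most $\varepsilon$ therefore has exact order $1/\log(1/\varepsilon)$ as $\varepsilon\to0$. In the example of part (i), the Kolmogorov–Smirnov distance lies within $2^{-N}$ of a variable having its null distribution. Whatever the prior, that test needs at least of the order of $4^N$ replicates to notice a defect of order $1/N$. The mechanism resembles limited-angle tomography (Natterer, 1986): one ordering of $\Theta$ probes the simplex of posteriors in only some directions.

## 5 Application

### 5.1 Regularized Exponentially Tilted Empirical Likelihood

Kim et al. (2023) examine RETEL on samples from $N(\theta,1)$ with logistic priors. A moment-based method should not need to know the variance. One may therefore ask whether some regularization is exactly valid over a range of variances. The answer is negative, in the spirit of Dantzig (1940).

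**Theorem 5.** *Let $X_1,\dots,X_n$ be independent $N(\theta,\sigma^2)$ variables. Suppose that $L$ does not depend on $\sigma$, satisfies Condition 1, and gives $Q\ne\Pi$ with positive probability. Then the set of $\sigma$ for which $L$ is proper has no accumulation point in $(0,\infty)$.*

The theorem allows any data-dependent regularization. Under Conditions 2 and 3, it follows that for each $\sigma$ outside a countable set, $H_W$ is nonuniform for almost every $W$. The specification used in the coverage simulation of Kim et al. (2023) is not one of the exceptions.

**Proposition 3.** *Let $n\ge2$ and $\sigma=1$, and let $\Pi$ have a positive density on $\mathbb R$. The full and reduced versions of RETEL for the mean, with auxiliary distribution $N(\overline X-\theta,1)$ and any fixed weight $\tau>0$, are both improper.*

### 5.2 Hierarchical Models

Pseudo-likelihoods are also used at the lowest level of hierarchical models. Suppose that many independent groups have parameters drawn from $\Pi_w$, and that each group contributes one dataset. For a candidate mixing distribution $\Pi_u$, the average log pseudo-marginal likelihood ratio against $\Pi$ converges to
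$$
R_w(u)=E_w\log(Qu/\Pi u).
$$

**Proposition 4.** *Assume Conditions 1 and 3. If $L$ is proper, then $w$ maximizes $R_w$ over $\mathcal W$ for every $w\in\mathcal W$. If $L$ is improper, then almost surely $W$ is not a stationary point of $R_W$.*

Under the conditions of Theorem 1, the coverage check thus certifies exactly what Fisher consistency for the mixing distribution requires. Stationarity here is the data-averaged posterior identity of Geweke (2004).

## 6 Discussion

Under Conditions 1–3, the Monahan–Boos check identifies the likelihoods of statistics from one prior and one coordinate. Its sensitivity can nevertheless be exponentially small. Good simulated coverage is therefore much weaker evidence than exact coverage, and the guarantee it gives depends on how informative the pseudo-posterior is.

A proper likelihood may discard information, so the check says nothing about efficiency. Theorem 1 also requires that $L$ not be tuned to the realized prior. Theorem 3 uses the worst error over priors, and we give no rate for a single random prior. When $I_2$ is bounded, the best exponent of $1/\Lambda$ on general parameter spaces lies between $1/5$ and $1$, and we have not determined it. Undominated models are not covered.

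## Supplementary Material: Proofs

Throughout, $C$ denotes an absolute constant whose value may change, and $\mathrm i$ is the imaginary unit.

### S.1 Proposition 1

If (a) holds, then $Q$ is the conditional law of $\theta$ given $T$, which gives (b). Conversely, assume (b) and take $T=Q$. Let $h(\theta,q)$ be a jointly measurable density, with respect to $\Pi$, of the absolutely continuous part of $q$. By (b), $(\theta,Q)$ has density $h$ with respect to the product of its marginal laws. Hence $T$ has density $h(\theta,\cdot)$ under $P_\theta$ for almost every $\theta$. Since $h(\theta,Q)=\ell(\theta,X)$ almost everywhere, (a) follows.

Clearly (b) implies (c), and (c) implies (d) by rescaling. Under (d), summing the exponential series gives $E[\{b(\theta)-Qb\}e^{\mathrm iQg}]=0$ for all bounded $g$. By uniqueness of Fourier transforms, $b(\theta)-Qb$ has conditional mean zero given any vector $(Qg_1,\dots,Qg_d)$. These vectors generate $\sigma(Q)$, so (b) holds. ∎

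### S.2 Proposition 2

Define
$$
G_i^\alpha(v)=\min\{A_i(v),\alpha|v|\}-\alpha A_i(v)=\min\{(1-\alpha)A_i(v),\alpha B_i(v)\},
$$
so that $G_0^\alpha=G_k^\alpha=0$. Given $\theta=i$ and $v=w\circ L$, the probability that $H_w\le\alpha$ is $\{\min(A_i,\alpha|v|)-\min(A_{i-1},\alpha|v|)\}/v_i$. Therefore
$$
D_\alpha(w)=\sum_{i=1}^kE_i\left\{\frac{G_i^\alpha(w\circ L)-G_{i-1}^\alpha(w\circ L)}{L_i}\right\}.\tag{2}
$$
The $i$th integrand is at most $w_i$ in absolute value. Hence, in any positive problem, $D_\alpha$ extends continuously to weights with zero entries. Coverage bounds thus pass to the problem obtained by retaining only a subset of the states.

Each $G_i^\alpha$ is $1$-Lipschitz in each argument. It follows that
$$
|\Delta G_i^\alpha(v)|\le2^k\min_jv_j,\qquad|\Delta D_\alpha(w)|\le k2^{k+1}K\min_jw_j.\tag{3}
$$
A translation of $y$ and homogeneity give
$$
\mathcal M\{F(\,\cdot\circ L)\}(s)=L^s\,\mathcal MF(s).\tag{4}
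$$
Both sides vanish if a coordinate of $L$ is zero.

Fix $1\le i<k$ and let $g_i=\min(A_i,B_i)$. By (4),
$$
\mathcal M(\Delta G_i^\alpha)=(1-\alpha)^{S_i}\alpha^{1-S_i}\mathcal M(\Delta g_i).
$$
Integrate this identity against $d\alpha/\{\alpha(1-\alpha)\}$. The integrals converge absolutely, and the factor on the right integrates to $\pi/\sin(\pi S_i)$. On the left,
$$
\int_0^1\frac{G_i^\alpha(v)}{\alpha(1-\alpha)}\,d\alpha=|v|\log|v|-A_i\log A_i-B_i\log B_i .
$$
Each of the last two terms omits a variable and is annihilated by $\Delta$. Next, $x\log x=\int_0^\infty\{e^{-tx}-1+x(1-e^{-t})\}t^{-2}dt$, and $\Delta$ annihilates affine functions. Hence
$$
\Delta(|v|\log|v|)=\int_0^\infty\prod_{j=1}^k(e^{-tv_j}-e^{-tv_j/2})\,\frac{dt}{t^2}.
$$
After the substitution $u_j=te^{y_j}$, the Mellin transform of this function is
$$
\prod_{j=1}^k\int_0^\infty(e^{-u}-e^{-u/2})u^{-s_j-1}du=\prod_{j=1}^k\Gamma(-s_j)(1-2^{-s_j}).
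$$
Consequently,
$$
\mathcal M(\Delta G_i^\alpha)(s)=c(s)(1-\alpha)^{S_i}\alpha^{1-S_i}\sin(\pi S_i).\tag{5}
$$
The arithmetic–geometric mean inequality gives $E_i(|L^s|/L_i)\le K$. We may therefore apply (4) and (5) under the expectations in (2). Summation by parts gives (1). ∎

### S.3 Theorem 1

We use five lemmas. Lemmas 1 and 2 reduce the general problem to finite ones, and Lemmas 3 and 4 solve the finite problem. Lemma 5 passes from all priors to one.

**Lemma 1.** *Assume Conditions 1 and 2, and let $z(t)=P_t\{\ell(t,X)=0\}$. There is a set $\Theta_0$ with $\Pi(\Theta_0)=1$ for which the following hold.*

(a) *For $t\in\Theta_0$ and $\alpha,\alpha'\in(0,1)$, we have $|\alpha-\alpha'|z(t)\le\varepsilon(\alpha)+\varepsilon(\alpha')$. In particular, $z(t)\le2\varepsilon$.*

(b) *Let $t_1,\dots,t_k\in\Theta_0$ satisfy $f(t_1)<\dots<f(t_k)$ and $z(t_i)<1$. Set $L_j=\ell(t_j,X)$, and in state $i$ draw $X$ from $P_{t_i}$ conditioned on $L_i>0$. In this positive $k$-point problem, the coverage error at level $\alpha$ is at most $\varepsilon(\alpha)+\max_iz(t_i)$.*

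*Proof.* After a strictly increasing transformation, we may assume that $f$ is bounded. Choose increasing finite partitions that generate the Borel sets of $\Theta$, such that $f$ oscillates by at most $2^{-m}$ on each cell of the $m$th partition. Let $\mathcal C_m(t)$ be the cell containing $t$. For almost every $t$ all these cells have positive mass, and we set $u_{m,t}=1_{\mathcal C_m(t)}/\Pi\{\mathcal C_m(t)\}$.

By Condition 1, $P_t$ has a jointly measurable density $\rho(t,\cdot)$ with respect to $M$ for almost every $t$. The map $Y(t)=(\rho(t,\cdot),\ell(t,\cdot))$ is integrable and takes values in a separable subspace of $L^1(M)^2$. Apply martingale convergence to $\|Y(t)-y\|$ for each $y$ in a countable dense set. This gives a set $\Theta_0$ of full measure on which
$$
\int\|Y(\theta)-Y(t)\|\,u_{m,t}(\theta)\,\Pi(d\theta)\to0.\tag{6}
$$

For (b), take positive weights $a_i$ summing to one, and let $w_m=\sum_ia_iu_{m,t_i}+1/m$. By (6), $\mathrm{pr}_{w_m}$ is within $o(1)$ in total variation of the following law. Draw $i$ with probability $a_i$, and then draw $\theta\sim u_{m,t_i}\Pi$ and $X\sim P_{t_i}$ independently. Under this law, $U=\Pi\{f\le f(\theta)\mid\mathcal C_m(t_i)\}$ is uniform and independent of $(i,X)$.

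For large $m$ the cells are ordered by $f$. Convergence in $L^1(M)$ implies convergence in $P_{t_i}$-probability, so (6) yields
$$
H_{w_m}=\frac{\sum_{j<i}a_jL_j+Ua_iL_i+o_P(1)}{\sum_ja_jL_j+o_P(1)}.
$$
On $\{L_i>0\}$, the limit is the $k$-point statistic, which has a continuous distribution. The complementary event has conditional probability $z(t_i)$. This proves (b).

For (a), use $w=u_{m,t}+\eta1\{f<f(t)\}+\eta^2$. The last two terms carry prior mass at most $\eta+\eta^2$. Let $F=Q\{f<f(t)\}$. Under the component $u_{m,t}$, the same argument shows that, as $m\to\infty$, $H_w$ converges in law to
$$
\frac{U\ell(t,X)+(\eta+\eta^2)F}{\ell(t,X)+\eta F+\eta^2},\qquad X\sim P_t .
$$
As $\eta\to0$, this tends to $U$ if $\ell(t,X)>0$, and to $1\{F>0\}$ otherwise. The limiting distribution function on $(0,1)$ is $\{1-z(t)\}\alpha+c_t$ for a constant $c_t$. Thus $|c_t-z(t)\alpha|\le\varepsilon(\alpha)$ for every $\alpha$, which gives (a). ∎

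**Lemma 2.** *Assume Condition 1 and let $k\ge2$. Draw $t_1,\dots,t_k$ independently from $\Pi$, choose $\theta$ uniformly among them, and draw $X\sim P_\theta$. Let $\widehat Q$ put mass proportional to $\ell(t_j,X)$ on $t_j$, or unit mass on $\theta$ if all these values vanish. Then*
$$
\delta\le\sup_{b,g,\psi}\big|E[\{b(\theta)-\widehat Qb\}\psi(\widehat Qg)]\big|+3r_k,
$$
*where $r_k\to0$ and $r_k\le C\min\{(I_2/k)^{1/2},(1+I_1)/\log k\}$.*

*Proof.* The inequality holds with $r_k=\sup_{|g|\le1}E|\widehat Qg-Qg|$. By symmetry, we may take $\theta=t_1$. Let $u=g-Qg$, so that $|u|\le2$, and let $Z(u)=(k-1)^{-1}\sum_{j\ge2}\ell(t_j,X)u(t_j)$. Given $(\theta,X)$, the variables $Z(u)$ and $Z(1)$ are averages of independent terms with means $0$ and $1$. Multiplying $\widehat Qu$ by its normalizing sum and rearranging gives
$$
|\widehat Qu|\le|Z(u)|+2|Z(1)-1|+\min\{2,4\ell(\theta,X)/(k-1)\}.
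$$
The Cauchy–Schwarz inequality now gives the bound in $I_2$. Splitting $\ell$ at $k^{1/2}$ instead gives
$$
r_k\le C\big[k^{-1/4}+\mathrm{pr}\{\ell(\theta,X)>k^{1/2}\}+\mathrm{pr}\{\ell(\theta',X)>k^{1/2}\}\big].
$$
This tends to zero, and Markov's inequality gives the bound in $I_1$. ∎

For a subset $J$ of $r\ge2$ states, let $h_i^J$ be the transforms of the problem restricted to $J$. For $\xi\in\mathbb R^{r-1}$, define $s(\xi)$ by $s_l=1/r+\mathrm i\xi_l$ for $l<r$ and $\sum_ls_l=1$. Let
$$
\Omega=\max_J\ \max_{i,j\in J}\ \sup_\xi\ e^{-\pi\|\xi\|_1/6}\,|h_i^J(s(\xi))-h_j^J(s(\xi))|.
$$
For $y\in\mathbb R^r$ with $y_r=0$, write $\bar y$ for the mean of the coordinates and $d(y)=\max_ly_l-\min_ly_l$. Since $d(y)\ge\|y\|_\infty$, we have
$$
e^{\min y-\bar y}\le e^{-d(y)/r},\qquad e^{\max y-\bar y}\le e^{d(y)},\qquad\int_{\mathbb R^{r-1}}e^{-d(y)/(2r)}dy\le r^{Cr}.\tag{7}
$$

**Lemma 3.** *In a positive $k$-point problem with $K<\infty$, for $|b|,|g|\le1$ and every integer $m\ge0$,*
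$$
\big|E[\{b(\theta)-Qb\}(Qg)^m]\big|\le C^mk^{Ck}\Omega .
$$

*Proof.* Let $F^{ij}(L)=L_iL_j(g\cdot L)^m/(\sum_lL_l)^{m+1}$, with $F^{ij}(0)=0$. The expectation equals
$$
\frac1k\sum_{i<j}(b_i-b_j)\big[E_i\{F^{ij}(L)/L_i\}-E_j\{F^{ij}(L)/L_j\}\big].\tag{8}
$$
Fix $i<j$ and write $F=F^{ij}$. Let $L_{J'}$ denote $L$ with the coordinates outside $J'$ set to zero. Möbius inversion gives
$$
F=\sum_{J\supseteq\{i,j\}}F_J,\qquad F_J(L)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F(L_{J'}).
$$
The function $F_J$ depends only on the $r$ coordinates in $J$.

For complex $z_l$ with $|\arg z_l|\le\pi/3$, the modulus of $\sum_lz_l$ is at least half the sum of the moduli. The partial derivatives of $F$ are therefore bounded by $C^{m+1}$ on this sector. Pairing the subsets that differ in one index shows that
$$
|F_J(z)|\le2^rC^{m+1}\min_{l\in J}|z_l|.
$$
In the Mellin integral, shift $y_l$ by $-\mathrm i(\pi/3)\operatorname{sign}\xi_l$ for each $l<r$. With (7), this gives
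$$
|\mathcal MF_J(s(\xi))|\le C^mr^{Cr}e^{-\pi\|\xi\|_1/3}.
$$
By Fourier inversion,
$$
F_J(L)=(2\pi)^{1-r}\int\mathcal MF_J(s(\xi))\,L^{s(\xi)}\,d\xi,
$$
where the power involves only the coordinates in $J$. If one of those coordinates vanishes, both sides are zero. Hence $F_J$ contributes at most $C^mr^{Cr}\Omega$ to the bracket in (8). Summing over $J$, $i$, and $j$ proves the lemma. ∎

**Lemma 4.** *A positive $k$-point problem with $\varepsilon(\alpha)=0$ at $k-1$ distinct levels is proper.*

*Proof.* For weights supported on two states $i<j$, formula (2) reads
$$
D_\alpha(w)=E_i\min\{(1-\alpha)w_i,\alpha w_jL_j/L_i\}-E_j\min\{(1-\alpha)w_iL_i/L_j,\alpha w_j\}.\tag{9}
$$
At an exact level, letting $w_i\to\infty$ gives $E_i(L_j/L_i)\le1$. Letting $w_j\to\infty$ gives $E_j(L_i/L_j)\le1$. Thus $K\le1$.

Apply Proposition 2 to a subset $J$ of $r$ states at a real point $s$, using $r-1$ of the exact levels $\alpha_a$. Let $x_a=\log\{(1-\alpha_a)/\alpha_a\}$. The $x_a$ are distinct, and so are the $S_i$. A nontrivial real exponential sum with $r-1$ terms has at most $r-2$ real zeros, so the matrix $(e^{x_aS_i})$ is nonsingular. Since $c(s)\sin(\pi S_i)\ne0$, all the $h_i^J(s)$ agree. By analyticity, they also agree for complex $s$. Hence $\Omega=0$, and Lemma 3 and Proposition 1 apply. ∎

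**Lemma 5.** *Assume Condition 3. Let $\Phi$ be a real function on the bounded measurable functions, not identically zero. Suppose that it is continuous under bounded $\Pi$-almost everywhere convergence and real analytic on every finite-dimensional affine subspace. Then $\Phi(\log W)\ne0$ almost surely.*

*Proof.* By continuity, there are a finite linear combination $g_*$ of the $e_j$ and an $\eta>0$ such that $\Phi(g_*+u)\ne0$ whenever $\|u\|_\infty<\eta$. Take $d$ so large that $g_*$ lies in the span of $e_1,\dots,e_d$, and condition on the tail $u_d=\sum_{j>d}\zeta_je_j$. If $\|u_d\|_\infty<\eta$, the analytic function $z\mapsto\Phi(\sum_{j\le d}z_je_j+u_d)$ is not identically zero. Its zero set is then Lebesgue null. Therefore
$$
\mathrm{pr}\{\Phi(\log W)=0\}\le\mathrm{pr}(\|u_d\|_\infty\ge\eta),
$$
and the right side tends to zero as $d\to\infty$. ∎

We now prove the theorem. Under (i), the conditional law of $\theta$ given $Q$ under $\mathrm{pr}_w$ is $Q_w$. Since $Q_w\ll\Pi$, Condition 2 gives (ii). Clearly (ii) implies (iii) and (iv).

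Assume (iii). Lemma 1(a) gives $z(t)=0$ almost everywhere. By Lemmas 1(b) and 4, the $k$-point problem is proper for $\Pi^k$-almost every $(t_1,\dots,t_k)$, after sorting by $f$. Conditioning on these points shows that the supremum in Lemma 2 is zero. Hence $\delta\le3r_k\to0$, which proves (i).

Finally, suppose that (i) fails. Then (ii) fails, so for some $m\ge1$ the function
$$
\Phi(g)=E\left[e^{g(\theta)}\left\{\left(\frac{Q[e^g1\{f\le f(\theta)\}]}{Qe^g}\right)^m-\frac1{m+1}\right\}\right]
$$
is not identically zero. It has the continuity required in Lemma 5 by dominated convergence. For complex $g$ with $\|\operatorname{Im}g\|_\infty\le\pi/3$, the ratio has modulus at most $2$, so $\Phi$ also has the required analyticity. Lemma 5 shows that the $m$th moment of $H_W$ almost surely differs from $1/(m+1)$. Thus (iv) fails. ∎

### S.4 Theorem 2

For (i), there are at least two exact levels. Lemma 1(a), applied to the embedded problem, gives positivity, and Lemma 4 applies.

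For (ii), let $k=m+2$. By integration by parts, it suffices to construct an improper positive problem with $\int D_\alpha(w)\lambda_a(d\alpha)=0$ for all $w$ and $a$, where $\lambda_a=d\varphi_a$ on $(0,1)$. Enlarging their span if necessary, we may assume that $\lambda_1,\dots,\lambda_m$ are linearly independent. By uniqueness of Laplace transforms, the functions
$$
\kappa_a(S)=\int(1-\alpha)^S\alpha^{1-S}\lambda_a(d\alpha)
$$
are linearly independent on $(0,1)$. Hence $\det\{\kappa_a(S_j)\}_{a,j\le m}\ne0$ for some $0<S_1<\dots<S_m<1$.

Consider the finite signed measures $\nu$ on $(0,\infty)^k$ with $\int|L|\,d|\nu|<\infty$. They form an algebra under coordinatewise multiplicative convolution. For real $s$ in the closed simplex, the transform $\widehat\nu(s)=\int L^sd\nu$ turns convolution into multiplication. The algebra contains measures with each of the following transforms:

- $\kappa_a(S_j)$, from the image of $\lambda_a$ under $\alpha\mapsto(1-\alpha,\dots,1-\alpha,\alpha,\dots,\alpha)$, where the first block has length $j$;
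- $e^{S_j^2/2}$, from the image of the standard normal measure $\phi(x)dx$ under $x\mapsto(e^x,\dots,e^x,1,\dots,1)$;
- $e^{S_j^2/2}\sin(\pi S_j)$, from the image of $e^{\pi^2/2}\sin(\pi x)\phi(x)dx$ under the same map.

The last device comes from the lognormal moment problem (Heyde, 1963). There are therefore measures $\nu'_1,\dots,\nu'_{m+1}$ with
$$
\widehat{\nu_i'}(s)=(-1)^ie^{S_i^2/2}\det\big\{\kappa_a(S_j)e^{S_j^2/2}\sin(\pi S_j)\big\}_{a\le m,\ j\le m+1,\ j\ne i}.
$$
The transform of $\nu'_{m+1}$ is nonzero somewhere in the open simplex. Expanding a determinant with a repeated row gives
$$
\sum_{i=1}^{m+1}\kappa_a(S_i)\sin(\pi S_i)\widehat{\nu_i'}(s)=0\qquad(a=1,\dots,m).\tag{10}
$$

Define $\nu_i$ by $\int F\,d\nu_i=\int\Delta F\,d\nu_i'$. Then $\widehat\nu_i=\widehat{\nu_i'}\prod_j(1-2^{-s_j})$, and $\int L_j\,d\nu_i=0$ for every $j$. Multiply all these measures by the same small positive constant, so that $\sum_i\int L_j\,d|\nu_i|<1$ for every $j$. Add one point mass to $\sum_i|\nu_i|$ to obtain a measure $\mu$ with $\int L_j\,d\mu=1$ for every $j$. Then
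$$
P_i(dL)=L_i\Big(\mu+\sum_{j=i}^{k-1}\nu_j\Big)(dL)
$$
defines probability measures. Take the vector $L$ itself as the data.

By (2), $D_\alpha(w)=\sum_i\int(\Delta G_i^\alpha)(w\circ L)\,\nu_i'(dL)$. Equations (3)–(5) and (10) show that the continuous function $\int D_\alpha\lambda_a(d\alpha)$ has Mellin transform zero on the open simplex. It therefore vanishes.

If $L$ were proper, Proposition 1(b) would give $h_i(s)=kE(L^s/|L|)$ for every $i$. But $h_{k-1}-h_k=\widehat\nu_{m+1}$ is not identically zero. ∎

### S.5 Theorem 3

We first show that every positive $k$-point problem with coverage error at most $\varepsilon$ satisfies
$$
\delta\le C/N+C^Nk^{Ck}\varepsilon^{1/(48k)}\qquad(N=1,2,\dots).\tag{11}
$$
Since $\delta\le2$, we may assume that $\varepsilon\le1/(10k)$.

In (9), take $\alpha=1/2$ and the weights $1/\varepsilon$ and $1$, in either order. This gives $E_i\min(1/\varepsilon,L_j/L_i)\le5$ for all $i,j$. Condition each $P_i$ on the event $\max_jL_j/L_i\le1/\varepsilon$, whose complement has probability at most $5k\varepsilon\le1/2$. The new problem has $K\le10$ and coverage error at most $\varepsilon'=6k\varepsilon<1$. Its value of $\delta$ differs from the original by at most $20k\varepsilon$.

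Restrict the new problem to a subset of $r$ states. By (3), (7), and the bound $|D_\alpha(w)|\le\varepsilon'|w|$,
$$
|\Delta D_\alpha(e^y)|e^{-\bar y}\le r^{Cr}\min\{\varepsilon'e^{d(y)},e^{-d(y)/r}\}\le r^{Cr}(\varepsilon')^{1/(4r)}e^{-d(y)/(2r)}.
$$
The second inequality uses a geometric mean with weight $1/(4r)$ on the first term. Thus
$$
|\mathcal M(\Delta D_\alpha)(s(\xi))|\le r^{Cr}(\varepsilon')^{1/(4r)}.\tag{12}
$$

Use (1) at the levels $\alpha_a=1/(1+e^a)$ for $a=0,\dots,r-2$. After division by $\alpha_a$, the equations form a Vandermonde system with nodes $e^{S_i}$. These nodes have moduli $e^{i/r}$, so they are at least $1/r$ apart. By Lagrange interpolation, the inverse matrix has norm at most $r^{Cr}$.

Next, $|\sin(\pi S_i)|\ge2/r$ and $|1-2^{-s_l}|\ge1-2^{-1/r}$. The reflection formula and $|\Gamma(1+s_l)|\le1$ give $|\Gamma(-s_l)|\ge\pi e^{-\pi|\operatorname{Im}s_l|}$. Hence $|c(s(\xi))|\ge r^{-Cr}e^{-2\pi\|\xi\|_1}$. Combining these bounds with (12) and $|h_i^J|\le10$, we obtain
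$$
|h_i^J-h_j^J|(s(\xi))\le\min\{20,\ r^{Cr}(\varepsilon')^{1/(4r)}e^{2\pi\|\xi\|_1}\}\le r^{Cr}(\varepsilon')^{1/(48r)}e^{\pi\|\xi\|_1/6}.
$$
Therefore $\Omega\le k^{Ck}\varepsilon^{1/(48k)}$.

By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ is within $C/N$ of a polynomial of degree at most $N$. When $|\psi|\le1$, this polynomial is bounded by $C$ on $[-1,1]$, so its absolute coefficients sum to at most $C^N$. Lemma 3 now proves (11).

Take $N=\lfloor\Lambda/(C_1k)\rfloor$ in (11), where $C_1$ is a sufficiently large absolute constant. For another absolute constant $C_2$, this gives
$$
\delta\le Ck/\Lambda\quad\text{whenever}\quad\Lambda\ge C_2k^2\log k.\tag{13}
$$

Both parts of the theorem are trivial for bounded $\Lambda$, so assume that $\Lambda$ is large. For (i), Lemma 1(a) gives $P_i(L_i=0)\le2\varepsilon$. Conditioning on $L_i>0$ gives a positive problem with coverage error at most $3\varepsilon$, and changes $\delta$ by at most $8\varepsilon$. Apply (13) if its hypothesis holds, and use $\delta\le2$ otherwise.

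For (ii), take $k=\lceil\Lambda^{2/5}\rceil$ in Lemma 2. By Lemma 1, almost every resulting $k$-point problem, conditioned to be positive, has coverage error at most $3\varepsilon$. The hypothesis of (13) holds for these problems. It follows that
$$
\delta\le Ck/\Lambda+8\varepsilon+3r_k .
$$
The bounds on $r_k$, together with $I_2\ge1$, complete the proof. ∎

### S.6 Theorem 4

(i) Treat states $3,\dots,k$ identically. They then act as one state, and the three reference masses are $p=(1/k,1/k,1-2/k)$. Let $a=1/(8k)$.

Under an auxiliary law $\mu$, let $Y$ be a sum of $N$ independent uniform variables on $[-a/N,a/N]$. Independently, let $\sigma_1,\dots,\sigma_N$ be independent fair signs. Put $Z=a(2N)^{-1}\sum_j\sigma_j$ and $\chi=\prod_j\sigma_j$. Then $\chi$ is a function of $Z$ and alternates between its consecutive values. Define
$$
q=(p_1+2Y,\ p_2-Y+Z,\ p_3-Y-Z),\qquad L_i=q_i/p_i .
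$$
Let the data $(Y,Z)$ have $\mu$-densities $(1+\chi)L_1$, $L_2$, and $L_3$ in the three states. Each density integrates to one. The pseudo-posterior masses are $q$, and $3/4\le\ell\le5/4$.

By (2), $D_\alpha(w)=E_\mu\{\chi G_1^\alpha(w\circ L)\}$. We can write
$$
G_1^\alpha(w\circ L)=(1-\alpha)w_1L_1-(c_0+c_1Y+c_2Z)^+,
$$
where $c_0$ is a constant and
$$
c_1=\frac{2(1-\alpha)w_1}{p_1}+\alpha\Big(\frac{w_2}{p_2}+\frac{w_3}{p_3}\Big),\qquad c_2=\alpha\Big(\frac{w_3}{p_3}-\frac{w_2}{p_2}\Big).
$$
In particular, $|c_2|\le c_1\le2k|w|$. The term in $L_1$ is independent of $\chi$ and contributes zero.

Let $F(x)=E_\mu\{c_0+c_1(Y+x)\}^+$. Then $D_\alpha(w)=-E_\mu\{\chi F(c_2Z/c_1)\}$. Up to sign, this is $2^{-N}$ times an $N$th difference of $F$ with step at most $a/N$. Hence
$$
|D_\alpha(w)|\le\{a/(2N)\}^N\|F^{(N)}\|_\infty .
$$
In turn, $F^{(N)}$ is $\{N/(2a)\}^N$ times the $N$th central difference, with step $2a/N$, of a $c_1$-Lipschitz function. Thus $\|F^{(N)}\|_\infty\le(N/a)^Nc_1a$, and $|D_\alpha(w)|\le2^{-N}|w|$.

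Finally, take $b=(1,0,0)$ and $g=(0,1,-1)$. The values of $Qg$ are spaced $2a/N$ apart, so an admissible $\psi$ satisfies $\psi(Qg)=a\chi/N$. Since $3/(4k)\le q_1\le5/12$,
$$
\delta\ge\frac aNE_\mu\{q_1(1-q_1)\}\ge\frac1{20k^2N}.
$$

(ii) Fix $c>1$ and a large integer $R$, and let $a(t)=1\{t_2>1/2\}$. Independently of $\theta$, choose a level $d$ uniformly from $\{R+1,\dots,2R\}$. Divide $\{1,\dots,2^{3R}\}$ into $2^d$ consecutive blocks of equal length, and choose one uniformly.

Let $Y(t)$ consist of the binary digits of $t_1$ before the chosen block, and let $Z(t)$ consist of the digits in it. The data are the block, $Y=Y(\theta)$, and $Z=Z(\theta)$. Set
$$
L(t,X)=\begin{cases}0,&Y(t)\ne Y,\\1,&Y(t)=Y,\ Z(t)=Z,\\c^{a(t)},&Y(t)=Y,\ Z(t)\ne Z.\end{cases}
$$
Every block has length at least $2^R$, so $Qa\ge(1-2^{-2^R})c/(1+c)$. This exceeds $1-\eta$ when $c$ and $R$ are large. It remains to prove that $\varepsilon\to0$ as $R\to\infty$ with $c$ fixed.

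Fix any $w$. Let $V$ be the conditional law of $\theta$ given the block and $Y$ under $\mathrm{pr}_w$. Then $H^0=V\{t_1\le\theta_1\}$ is exactly uniform. Let $V'\propto c^aV$ and $\gamma=V\{t:Z(t)=Z\}$. Let $\rho$ be the total variation distance between the laws of $Z(t)$ under $V$ and $V'$.

If $\gamma\ge1-1/R$, then $Q_w$ is within $c/R$ of $V$ in total variation. If $\gamma\le1/R$, then $Q_w$ is within $c/R$ of $V'$, and both $V$ and $V'$ give the observed value of $Z$ mass at most $c/R$. Consequently,
$$
E_w|H_w-H^0|\le2c/R+E_w\rho+\mathrm{pr}_w(1/R<\gamma<1-1/R).\tag{14}
$$

We have $\rho\le cE_V|E_V(a\mid Z)-E_Va|$. The difference inside the absolute value is the increment, over the chosen block, of the martingale obtained by conditioning $a(\theta)$ on successive digits. The expected squared increments over the $2^d$ blocks sum to at most one. Hence $E_w\rho\le c2^{-R/2}$.

For the last term of (14), fix $\theta$. The quantity $-\log\gamma$ is nonnegative and additive over adjacent blocks. Call a block bad if $1/R<\gamma<1-1/R$. For a bad block, $1/R\le-\log\gamma\le R$.

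The maximal bad blocks at levels $R+1,\dots,2R$ are disjoint. Each contains at most $R^2$ bad blocks at any one level. Those that are $j$ levels further down therefore cover at most a fraction $\min(1,R^22^{-j})$ of it. Summing over $j\ge0$ and averaging over the $R$ levels bounds the probability of a bad block by $(2\log_2R+3)/R$.

Thus (14) tends to zero uniformly in $w$. The Kolmogorov distance of $H_w$ from the uniform law is at most $2(E_w|H_w-H^0|)^{1/2}$, so $\varepsilon\to0$. Taking $b=a$ and $\psi=1$ gives $\delta\ge1/2-\eta$. ∎

### S.7 Theorem 5

Suppose that the set has an accumulation point. The expectations in Proposition 1(d) integrate fixed bounded functions against the normal density, so they are holomorphic in $\sigma^{-2}$ on the right half-plane. They then vanish identically, and $L$ is proper for every $\sigma$.

By Fubini's theorem and the assumption on $Q$, we can choose $t$, $t'$, and $\eta>0$ with two properties. First, the set $A=\{x:\ell(t',x)>(1+\eta)\ell(t,x)\}$ has positive Lebesgue measure. Second, for every positive integer $\sigma$, the ratio $\ell(t',X)/\ell(t,X)$ is the likelihood ratio of the statistic $Q$. It therefore equals $E_{t,\sigma}(dP_{t',\sigma}/dP_{t,\sigma}\mid Q)$.

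Jensen's inequality for the $\sigma$th power gives
$$
(1+\eta)^\sigma P_{t,\sigma}(A)\le E_{t,\sigma}\left(\frac{dP_{t',\sigma}}{dP_{t,\sigma}}\right)^\sigma=\exp\left\{\frac{n(t-t')^2(\sigma-1)}{2\sigma}\right\}.
$$
The right side is bounded in $\sigma$. The left side diverges, because $P_{t,\sigma}(A)\ge\sigma^{-n}P_{t,1}(A)$ for $\sigma\ge1$. This is a contradiction. ∎

### S.8 Proposition 3

If $L$ is proper, then $Q$ is the conditional expectation of the true posterior given $Q$. The function $\theta\mapsto L(\theta,X)e^{n\theta^2/2}$ is then almost everywhere a mixture of exponentials, and such a mixture is log-convex. When $L$ is positive and smooth, this forces $\partial_\theta^2\log L\ge-n$ for all $\theta$, almost surely.

For the stated auxiliary distribution, let
$$
\kappa(\lambda)=\log\frac{\sum_ie^{\lambda(X_i-\overline X)}+\tau e^{\lambda^2/2}}{n+\tau}.
$$
The RETEL multiplier solves $\kappa'(\lambda)=\theta-\overline X$. Up to constants, the reduced and full log-likelihoods are $-n\kappa(\lambda)$ and $\lambda^2/2-(n+1)\kappa(\lambda)$. Both are smooth in $\theta$.

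Let $v=\kappa''(0)=\{\sum_i(X_i-\overline X)^2+\tau\}/(n+\tau)$. At $\theta=\overline X$, the two second derivatives are
$$
-\frac nv\qquad\text{and}\qquad-\frac{(n+1)v-1}{v^2}=-n-\frac{(nv-1)(1-v)}{v^2}.
$$
Both are less than $-n$ when $1/n<v<1$. This event has positive probability for $n\ge2$. ∎

### S.9 Proposition 4

If $L$ is proper, then $E\{w(\theta)Qu/Qw\}=E(Qu)=\Pi u$. Jensen's inequality gives $R_w(u)\le R_w(w)$.

In general, the derivative of $R_w$ at $w$ in a bounded direction $a$ is $\Phi_a(\log w)/\Pi w$, where
$$
\Phi_a(\log w)=E\{w(\theta)Qa/Qw\}-\Pi a .
$$
Suppose that every $\Phi_a$ vanishes identically. Differentiating with respect to $w$ in a bounded direction $b$ gives
$$
E\left\{\frac{b(\theta)\,Qa}{Qw}\right\}=E\left\{\frac{w(\theta)\,Qa\,Qb}{(Qw)^2}\right\}.
$$
The right side is symmetric in $a$ and $b$. Interchanging them and setting $a=1$ yields $E[\{b(\theta)-Qb\}/Qw]=0$. Put $w=1+tg$ and expand in powers of $t$. This gives Proposition 1(d), so $L$ is proper.

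For an improper $L$, some $\Phi_a$ is therefore not identically zero. It satisfies the hypotheses of Lemma 5 by the argument at the end of Section S.3. Hence $\Phi_a(\log W)\ne0$ almost surely. ∎
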